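\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\XF}{\mathcal{X}_{\mathrm{feas}}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bu}{\mathbf{u}}

\title{A short stability proof for robust contraction-based\\ model predictive control under corrected hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contraction-based Model Predictive Control (MPC) replaces the terminal constraint by a penalty on a function that the input can contract in a few steps. The main theorem of Polver, Limon, Previdi and Ferramosca (arXiv:2502.02394) asserts that a robust version of this controller is recursively feasible and input-to-state practically stable. We show by a linear example that the theorem is false as printed, and we give a one-page proof of all its conclusions under corrected hypotheses. We require every feasible state to have a contracting input sequence that respects the tightened constraints. Unless the whole state constraint set is feasible, we also require an explicit margin in the bound on the contraction factor. Neither requirement can be deleted. The proof uses no auxiliary lemmas, leaves the controller unchanged, and recovers the Lyapunov inequalities of the original work from one estimate on the cost that remains after the first input is applied.
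\end{abstract}

\section{Introduction}
A predictive controller repeatedly optimizes a finite input sequence and applies its first element. The usual guarantees for the resulting closed loop rest on an invariant terminal set and a control Lyapunov function \cite{Mayne}, which may be hard to construct for a nonlinear plant. The terminal constraint can be omitted, on a suitable region, if a large enough weight is placed on such a function \cite{Limon06} or on an optimized tail of the horizon \cite{Perez}.

Contraction offers another route. Alamir \cite{Alamir17} takes a positive definite function that can be reduced by a fixed factor within a few steps, penalizes its smallest predicted value, and lets the optimizer choose the horizon. A fixed-horizon scheme based on contraction of the stage cost appears in \cite{Alamir25}. Polver, Limon, Previdi and Ferramosca \cite{PLPF} extend the controller of \cite{Alamir17} to perturbed systems by tightening the state constraints. Their main result, \cite[Theorem~1]{PLPF}, asserts recursive feasibility and input-to-state practical stability (ISpS). Its proof, the only one known to us, adapts that of \cite{Alamir17} and passes through four lemmas.\footnote{All comparisons refer to the preprint of February 2025. The controller is also presented in the monograph \cite{Polver}, whose statements we have not compared.}

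The purpose of this work is to simplify that proof. We cannot prove the statement exactly as printed, because it is false: Section~\ref{sec:linear} gives a linear system that satisfies every hypothesis and becomes infeasible after one step. The cause is that \cite{PLPF}, unlike \cite{Alamir17}, allows the contracting trajectories to violate the state constraints. If they are required to respect the tightened constraints from every state of the constraint set, the theorem holds with no other change (Corollary~\ref{cor:main}). If this is required only from feasible states, it holds with a margin in the bound on the contraction factor (Theorem~\ref{thm:main}).

Our proof follows a single quantity: the cost $T(w)$ that remains in the optimal sequence after its first input and a perturbation $w$ have acted. The next optimal cost is at most $T(w)$ plus a constant, whatever the optimal horizon is, and $T(w)$ is close to $T(0)$ by continuity. This removes three parts of the argument in \cite{PLPF}:
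\begin{itemize}
\item the proof that the best contraction occurs at the end of the optimal horizon, and the tie-breaking rule that goes with it;
\item the two descent lemmas, for horizon one and for longer horizons, whose perturbation gains have to be derived separately and then merged;
\item the component-wise recursion for the prediction errors.
\end{itemize}
The other ingredients are known. The upper bound on the optimal cost, and its use when the horizon has run out, are due to Alamir \cite{Alamir17}. Shifting a sequence through tightened constraints is standard \cite{Limon09,PLPF}, as is obtaining a perturbation gain from uniform continuity \cite{Limon09,Allan}. Using a large weight to force a prediction into a given set is the idea of \cite{Limon06}.

Section~\ref{sec:prelim} describes the problem, and Section~\ref{sec:mpc} states the controller and the theorem. Section~\ref{sec:cases} contains the counterexamples. The proof is in Appendix~\ref{app:proof}.

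\subsection*{Notation}
The Euclidean norm is $\|\cdot\|$. The Minkowski sum is $\oplus$, and $\mathcal A\ominus\mathcal B=\{x: x\oplus\mathcal B\subseteq\mathcal A\}$. A $\K$ function is continuous, strictly increasing on $[0,\infty)$ and zero at zero; it is $\K_\infty$ if it is also unbounded. A function $\beta(s,k)$ is $\mathcal{KL}$ if it is $\K$ in $s$, and nonincreasing with limit zero in $k$. We write $\phi(j;x,\bu,\mathbf w)$ for the state reached from $x$ after $j$ steps with inputs $\bu$ and perturbations $\mathbf w$, and omit $\mathbf w$ when it is zero. Empty sums are zero.

\section{Preliminaries}\label{sec:prelim}
We recall the stability notion and then the class of systems. Assumptions~\ref{a:f}--\ref{a:l} are those of \cite{PLPF}, with the same numbering.

\subsection{Input-to-state practical stability}
We use the notion of \cite{Limon09}, to which \cite{PLPF} refers.

\begin{definition}[ISpS]
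The origin is ISpS for a perturbed closed loop, on a given set of initial states, if there are $\beta\in\mathcal{KL}$, $\sigma\in\K$ and $c\ge0$ such that every trajectory starting in that set satisfies
\begin{equation}\label{eq:isps}
\|x(k)\|\le\beta(\|x(0)\|,k)+\sigma\Big(\max_{0\le i<k}\|w(i)\|\Big)+c,\qquad k\ge0,
\end{equation}
where the maximum is zero for $k=0$.
\end{definition}

\subsection{Problem formulation}
The plant is
\[
x(k+1)=f\big(x(k),u(k),w(k)\big),\qquad w(k)\in\W=\{w\in\mathbb R^r:|w_a|\le\bar w_a\text{ for all }a\}.
\]
Its state is measured and has to be regulated to the origin, a nominal equilibrium, subject to $x(k)\in\X\subset\mathbb R^n$ and $u(k)\in\U\subset\mathbb R^m$.

\begin{assumption}[Continuous dynamics]\label{a:f}
There are $\K$ functions $\sigma_{x,ia},\sigma_{u,ia},\sigma_{w,ia}$ such that, on $\X\times\U\times\W$ and for each $i$,
\[
|f_i(x,u,w)-f_i(x',u',w')|\le\sum_a\sigma_{x,ia}(|x_a-x_a'|)+\sum_a\sigma_{u,ia}(|u_a-u_a'|)+\sum_a\sigma_{w,ia}(|w_a-w_a'|).
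\]
\end{assumption}

\begin{assumption}[Constraint sets]\label{a:sets}
Both $\X$ and $\U$ are compact with nonempty interior.
\end{assumption}

\begin{assumption}[Nominal contraction]\label{a:contr}
There are a positive definite function $\Gamma$, a factor $\gamma\in(0,1)$ and an integer $N_p\ge1$ such that every $x\in\X$ has a sequence $\bu\in\U^{N_p}$ with
\[
\min_{1\le j\le N_p}\Gamma(\phi(j;x,\bu))\le\gamma\Gamma(x).
\]
On $\X$, the function $\Gamma$ is uniformly continuous and $\Gamma(x)\le\alpha_\Gamma(\|x\|)$ for some $\alpha_\Gamma\in\K_\infty$.
\end{assumption}

This assumption places no constraint on the states $\phi(j;x,\bu)$, a choice that \cite{PLPF} makes explicitly. We set $\Gamma_{\max}=\max_{\X}\Gamma$.

\section{The robust contraction-based MPC}\label{sec:mpc}
We describe the tightened constraints and the controller of \cite{PLPF}, and then state the result.

\subsection{Robust design of the controller}
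The design uses sets $\F(j),\R(j)\subseteq\mathbb R^n$, $j\ge0$, with $\R(0)=\{0\}$. A sequence $\bu=(u_0,\dots,u_{q-1})\in\U^q$ is \emph{admissible at $x$} if
\[
\phi(j;x,\bu)\in\X\ominus\R(j),\qquad 0\le j\le q.
\]
We then also call the pair $(x,\bu)$ admissible. Truncation preserves admissibility, so the states that have a nonempty admissible sequence form the set
\[
\XF=\{x\in\X: f(x,u,0)\in\X\ominus\R(1)\text{ for some }u\in\U\}.
\]

\begin{assumption}[Effect of an initial error]\label{a:F}
We have $\F(0)=\{x:|x_i|\le\sum_a\sigma_{w,ia}(\bar w_a)\text{ for all }i\}$. If $(x,\bu)$ is admissible and $x'-x\in\F(0)$, then $\phi(j;x',\bu)-\phi(j;x,\bu)\in\F(j)$ at each step $j$ of the prediction.
\end{assumption}

\begin{assumption}[Effect of the perturbations]\label{a:R}
If $(x,\bu)$ is admissible, then $\phi(j;x,\bu,\mathbf w)-\phi(j;x,\bu)\in\R(j)$ at each step $j$ of the prediction and for all $\mathbf w\in\W^j$. Moreover, $0\in\X\ominus\R(N_p)$, and $\F(j)\oplus\R(j)\subseteq\R(j+1)$ for all $j\ge0$.
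\end{assumption}

\begin{assumption}[Robust controlled invariant set]\label{a:O}
There is a set $\Omega\subseteq\XF$ with $0\in\Omega\ominus\R(1)$ such that each $x\in\Omega$ has an input $u\in\U$ with $f(x,u,\W)\subseteq\Omega$.
\end{assumption}

As in \cite{PLPF}, $\omega>0$ denotes a constant with $\{x:\Gamma(x)\le\omega\}\subseteq\Omega\ominus\R(1)$.

If an admissible pair of length $q$ exists, taking $x'=x$ in Assumption~\ref{a:F} gives $0\in\F(j)$ for $j\le q$. Assumption~\ref{a:R} then yields
\begin{equation}\label{eq:nested}
\{0\}=\R(0)\subseteq\R(1)\subseteq\dots\subseteq\R(q).
\end{equation}
In particular, admissible predictions stay in $\X$. Since $f$ is continuous there and the sets $\X\ominus\R(j)$ are closed, the admissible pairs of each length form a compact set.

\subsection{Controller formulation}
\begin{assumption}[Stage cost]\label{a:l}
The stage cost $\ell$ is uniformly continuous on $\X\times\U$ and satisfies $\alpha_\ell(\|x\|)\le\ell(x,u)\le\bar\ell$ there, for some $\alpha_\ell\in\K$ and $\bar\ell>0$.
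\end{assumption}

Fix a weight $\xi>0$. Problem $P_{N_p}(x,\theta)$ is to minimize
\begin{equation}\label{eq:cost}
V(x,\theta,\bu)=\theta\sum_{j=0}^{q-1}\ell(\hat x_j,u_j)+\xi\min_{1\le j\le q}\Gamma(\hat x_j),\qquad \hat x_j=\phi(j;x,\bu),
\end{equation}
over $q\in\{1,\dots,N_p\}$ and the sequences $\bu\in\U^q$ admissible at $x$. It is feasible exactly when $x\in\XF$, and it then has a minimizer by compactness.

At time $k$ the controller applies the first input of a minimizer of $P_{N_p}(x(k),\theta(k))$. We denote the optimal cost by $V^*(k)$. In \cite{PLPF} a shortest minimizer is selected; here any selection is allowed. Given $\epsilon>0$ and $\nu\in(0,1)$, the controller state obeys
\begin{equation}\label{eq:theta}
\theta(k)=\begin{cases}\theta(k-1)&\text{if }k\ge1\text{ and }\Gamma(x(k))>\theta(k-1),\\ \max\{\epsilon,\nu\Gamma(x(k))\}&\text{otherwise.}\end{cases}
\end{equation}
We set $\theta_{\max}=\max\{\epsilon,\nu\Gamma_{\max}\}$.

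\subsection{Recursive feasibility and stability}
Theorem~1 of \cite{PLPF} asserts that this controller is recursively feasible from every $x(0)\in\XF$, and that the origin is ISpS, whenever Assumptions~\ref{a:f}--\ref{a:l} hold and
\begin{equation}\label{eq:printed}
\xi\ge\frac{2N_p\bar\ell}{1-\gamma},\qquad \gamma\Gamma_{\max}\le\omega.
\end{equation}
Its proof compares the optimal cost with the cost of a contracting sequence. This comparison needs the sequence to be admissible, so we make that a hypothesis.

\begin{assumption}[Admissible contraction]\label{a:adm}
Every $x\in\XF$ has an admissible sequence $\bu$, of some length $q\in\{1,\dots,N_p\}$, with $\min_{1\le j\le q}\Gamma(\phi(j;x,\bu))\le\gamma\Gamma(x)$.
\end{assumption}

\begin{theorem}[Feasibility and stability under admissible contraction]\label{thm:main}
Let Assumptions~\ref{a:f}--\ref{a:adm} hold, let $\theta$ follow \eqref{eq:theta}, and let $\xi\ge N_p\bar\ell/(1-\gamma)$. Suppose that at least one of the following holds:
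\begin{enumerate}
\item[(a)] $\XF=\X$;
\item[(b)] $\gamma\Gamma_{\max}+\theta_{\max}N_p\bar\ell/\xi\le\omega$.
\end{enumerate}
Then $P_{N_p}$ is recursively feasible from every $x(0)\in\XF$, for all perturbations in $\W$, and the origin is ISpS on $\XF$. Moreover, the optimal cost is an ISpS-Lyapunov function: with $d=\epsilon N_p\bar\ell$, there is $\lambda\in\K$ such that, along all these trajectories,
\begin{gather}
\epsilon\,\alpha_\ell(\|x(k)\|)\le V^*(k)\le(\gamma\xi+N_p\bar\ell)\,\Gamma(x(k))+d\le\xi\,\Gamma(x(k))+d,\label{eq:bounds}\\
V^*(k+1)-V^*(k)\le-\theta(k)\,\alpha_\ell(\|x(k)\|)+\lambda(\|w(k)\|)+d.\label{eq:descent}
\end{gather}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

\begin{corollary}[The original statement with admissible sequences]\label{cor:main}
If, for each $x\in\X$, the sequence in Assumption~\ref{a:contr} can be chosen admissible at $x$, then \cite[Theorem~1]{PLPF} holds with no other change.
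\end{corollary}
\begin{proof}
The hypothesis gives Assumption~\ref{a:adm} and (a), and \eqref{eq:printed} gives the bound on $\xi$.
\end{proof}

The hypothesis of the corollary is the counterpart, for tightened constraints, of \cite[Assumption~2]{Alamir17}. When $\XF\ne\X$, condition (b) can be met by increasing $\xi$, provided that $\gamma\Gamma_{\max}<\omega$.

\begin{remark}[Comparison with the original argument]\label{rem:compare}
The proof in \cite{PLPF} uses two facts that do not follow from its hypotheses. The proof of its Lemma~1 uses Assumption~\ref{a:adm}. The proof of its Lemma~4 uses that an optimal sequence of length one satisfies $\Gamma(\hat x_1)\le\gamma\Gamma(x)$. If both facts are granted, our proof works under \eqref{eq:printed} as well, since it uses (b) only to obtain $\Gamma(\hat x_1)\le\omega$ for such a sequence. It therefore covers every situation in which the original argument is valid. The conclusions also match. Inequality \eqref{eq:descent} is the final descent inequality of \cite{PLPF}, with the same constant $d$, and under \eqref{eq:printed} the coefficient $\gamma\xi+N_p\bar\ell$ is at most the coefficient $(1+\gamma)\xi/2$ obtained there.
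\end{remark}

\begin{remark}[The constant term]\label{rem:offset}
On a compact constraint set, \eqref{eq:isps} with an unspecified $c$ already follows from recursive feasibility. The quantitative information, here as in \cite{PLPF}, lies in \eqref{eq:bounds}--\eqref{eq:descent}, which is why we prove these inequalities too. Although $d$ tends to zero with $\epsilon$, the constant $c$ need not do so (Section~\ref{sec:scalar}).
\end{remark}

\section{Case studies}\label{sec:cases}
The first system refutes the printed theorem and shows that neither added hypothesis can be deleted from Theorem~\ref{thm:main}. The second shows that its conclusion cannot be strengthened to a constant $c$ that vanishes with $\epsilon$.

\subsection{Loss of feasibility in a perturbed linear system}\label{sec:linear}
Consider the system
\[
x_1^+=x_2+w,\qquad x_2^+=2x_3+u+w,\qquad x_3^+=w,\qquad |w|\le0.01,
\]
with $\X=[-1,1]\times[-100,100]\times[-1,1]$ and $\U=[-\bar u,\bar u]$, where $\bar u\in\{1/2,2\}$.

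\subsubsection{Controller settings}
Let
\[
\Gamma(x)=\max\{|x_1|,|x_2|/100,|x_3|\},\qquad \ell(x,u)=\Gamma(x)+|u|,
\]
and take $N_p=3$, $\bar\ell=3$, $\gamma=0.004$, $\omega=0.008$, $\nu=1/2$ and any $\epsilon\in(0,1/2]$. Then $\Gamma_{\max}=1$ and $\theta_{\max}=1/2$, and \eqref{eq:printed} holds for every $\xi\ge20$.

Assumptions~\ref{a:f}, \ref{a:sets} and \ref{a:l} are immediate, with $\sigma_{w,i1}(s)=s$. The state matrix $A$ satisfies $A^3=0$, so the zero input verifies Assumption~\ref{a:contr}. Put $\mathcal B=[-1,1]^3$. Since $A^j\mathcal B\subseteq2\mathcal B$ for all $j$, Assumptions~\ref{a:F} and \ref{a:R} hold, even for inadmissible pairs, with
\[
\F(0)=0.01\,\mathcal B,\qquad \F(j)=0.02\,\mathcal B\quad(j\ge1),\qquad \R(j)=0.02\,j\,\mathcal B.
\]
The feasible set is $\XF=\{x\in\X:|x_2|\le0.98\}$. It contains the box $\Omega=[-1,1]\times[-0.9,0.9]\times[-0.4,0.4]$, which is robustly invariant under $u=0$. Finally,
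\[
\{\Gamma\le\omega\}=[-0.008,0.008]\times[-0.8,0.8]\times[-0.008,0.008]\subseteq\Omega\ominus\R(1).
\]
Thus every hypothesis of \cite[Theorem~1]{PLPF} holds for $\xi\ge20$.

Start from $x(0)=(0,0,1)\in\XF$, so that $\theta(0)=1/2$, and let $w(0)=0$. Then $x(1)=(0,2+u(0),0)$, and hence
\begin{equation}\label{eq:lost}
|u(0)|\le1\quad\Longrightarrow\quad x(1)\notin\XF.
\end{equation}

\subsubsection{Failure without admissible contraction}
Let $\bar u=1/2$. By \eqref{eq:lost}, the problem is infeasible at time $1$ whichever input is applied. This disproves \cite[Theorem~1]{PLPF} as printed. Condition (b) holds for $\xi\ge1125$, so Assumption~\ref{a:adm} cannot be deleted from Theorem~\ref{thm:main}.

\subsubsection{Failure without the margin}
Let $\bar u=2$ and $\xi=20$. Assumption~\ref{a:adm} now holds: at any $x\in\XF$, the sequence $(-2x_3,0,0)$ is admissible and produces the states $(x_2,0,0)$, $0$, $0$.

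At $x(0)$, however, the single input $u=0$ is admissible and costs $0.5+20\cdot0.02=0.9$. Any sequence beginning with $u_0$ costs at least $(1+|u_0|)/2$. Every minimizer therefore has $|u_0|\le0.8$, and \eqref{eq:lost} again gives infeasibility at time $1$. So the alternative ``(a) or (b)'' cannot be replaced by \eqref{eq:printed}, even for an initial state that can be steered admissibly to the origin within the horizon.

\subsection{A scalar system with a persistent offset}\label{sec:scalar}
Consider
\[
x^+=(1-|x|)(4|x|+|u|),\qquad \X=[-1,1],\quad \U=[-2,2],\quad \W=\{0\}.
\]
Take $\Gamma(x)=\ell(x,u)=|x|$, $N_p=2$, $\gamma=0.8$, $\F(j)=\R(j)=\{0\}$, $\Omega=\X$ and $\omega=1$. The input $u=0$ keeps the state in $\X$, so $\XF=\X$. For $|x|\ge0.8$, the same input gives $|x^+|\le0.8|x|$. For $|x|\le0.8$, the input $u=(1-2|x|)^2/(1-|x|)$ lies in $[0,2]$ and gives $x^+=1$, after which the state is $0$. Hence Assumptions~\ref{a:f}--\ref{a:adm} and (a) hold.

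On the other hand, $|x^+|\ge2|x|$ for every input when $|x|\le1/2$. Every trajectory with $x(0)\ne0$ therefore leaves $[-1/2,1/2]$. Letting $x(0)\to0$ in \eqref{eq:isps} gives $c\ge1/2$, for every choice of $\epsilon$ and $\xi$.

\section{Conclusion}
The main theorem of \cite{PLPF} fails as printed. Its conclusions hold if every feasible state can be contracted admissibly and either all of $\X$ is feasible or the margin (b) is met. Under these hypotheses, they follow from one upper bound on the optimal cost, one set inclusion and one estimate on the remaining cost. We have treated the variable-horizon controller of that theorem, and make no claim about the two-stage variant in \cite[Theorem~2]{PLPF}.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
Suppose that $x(0),\dots,x(k)\in\XF$, and write $x=x(k)$ and $\theta=\theta(k)$. Let $\bu=(u_0,\dots,u_{q-1})$ be the selected minimizer, with predictions $\hat x_j$. For $w\in\W$, perturb only its first step:
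\[
y_1(w)=f(x,u_0,w),\qquad y_{j+1}(w)=f(y_j(w),u_j,0)\quad(1\le j<q).
\]
Thus $y_j(0)=\hat x_j$ and $y_1(w(k))=x(k+1)$.

\medskip\noindent\textbf{Bounds on the optimal cost:}
By \eqref{eq:theta}, the sequence $\theta(\cdot)$ is nonincreasing, stays in $[\epsilon,\theta_{\max}]$, and satisfies $\theta\le\epsilon+\Gamma(x)$. Evaluating \eqref{eq:cost} at the sequence of Assumption~\ref{a:adm} gives
\begin{equation}\label{eq:upper}
V^*(k)\le\theta N_p\bar\ell+\xi\gamma\Gamma(x).
\end{equation}
Inserting $\theta\le\epsilon+\Gamma(x)$, and then $N_p\bar\ell\le(1-\gamma)\xi$, yields the upper bounds in \eqref{eq:bounds}. The lower bound follows from $V^*(k)\ge\theta\ell(x,u_0)$.

\medskip\noindent\textbf{Recursive feasibility:}
The tail $(u_1,\dots,u_{q-1})$, which may be empty, is admissible at $\hat x_1$ by \eqref{eq:nested}. Assumption~\ref{a:f} gives $y_1(w)-\hat x_1\in\F(0)$, so Assumption~\ref{a:F} gives $y_j(w)-\hat x_j\in\F(j-1)$. By Assumption~\ref{a:R},
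\begin{equation}\label{eq:shift}
y_j(w)\oplus\R(j-1)\subseteq\hat x_j\oplus\R(j)\subseteq\X,\qquad 1\le j\le q.
\end{equation}
Hence $x(k+1)\in\X$, and the tail is admissible at $x(k+1)$. This proves $x(k+1)\in\XF$ if $q\ge2$ or if (a) holds. In the remaining case $q=1$ and (b) holds, so \eqref{eq:upper} gives $\xi\Gamma(\hat x_1)\le V^*(k)\le\xi\omega$. Therefore $x(k+1)\in\hat x_1\oplus\R(1)\subseteq\Omega\subseteq\XF$. By induction, the problem is feasible and \eqref{eq:bounds} holds at all times.

\medskip\noindent\textbf{Cost descent:}
Define the remaining cost
\[
T(w)=\theta\sum_{j=1}^{q-1}\ell(y_j(w),u_j)+\xi\min_{1\le j\le q}\Gamma(y_j(w)),
\]
so that $V^*(k)=\theta\ell(x,u_0)+T(0)$. We claim that
\begin{equation}\label{eq:key}
V^*(k+1)\le T(w(k))+d.
\end{equation}
If the minimum in $T(w(k))$ is attained at $j=1$, then $T(w(k))\ge\xi\Gamma(x(k+1))$, and \eqref{eq:key} follows from \eqref{eq:bounds} at time $k+1$. Otherwise $q\ge2$, and $T(w(k))$ is exactly the cost \eqref{eq:cost} of the admissible tail at $x(k+1)$, computed with the weight $\theta\ge\theta(k+1)$. Then \eqref{eq:key} follows by optimality.

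Inclusion \eqref{eq:shift} used only admissibility, so the states $y_j(w)$ lie in $\X$ for every admissible pair $(x,\bu)$. For each of the finitely many lengths $q$, the expression $T$ is therefore continuous in $(x,\bu,\theta,w)$ on the compact set where $(x,\bu)$ is admissible, $\theta\in[\epsilon,\theta_{\max}]$ and $w\in\W$. Uniform continuity gives a single $\lambda\in\K$ with $T(w)-T(0)\le\lambda(\|w\|)$ on all these sets.\footnote{Let $\mu(s)$ be the supremum of $|T(w)-T(0)|$ over these sets subject to $\|w\|\le s$. It is bounded, nondecreasing and tends to $\mu(0)=0$ as $s\to0$, so one may take $\lambda(s)=s+\int_1^2\mu(ts)\,dt$.} Thus \eqref{eq:key} yields
\[
V^*(k+1)\le T(0)+\lambda(\|w(k)\|)+d=V^*(k)-\theta\ell(x,u_0)+\lambda(\|w(k)\|)+d,
\]
which implies \eqref{eq:descent}.

\medskip\noindent\textbf{Practical stability:}
Inequalities \eqref{eq:bounds}--\eqref{eq:descent}, with $\theta(k)\ge\epsilon$ and $\Gamma(x)\le\alpha_\Gamma(\|x\|)$, are the ISpS-Lyapunov inequalities from which \cite{PLPF} concludes. No Lyapunov theorem is needed for \eqref{eq:isps} itself: since $x(k)\in\X$ for all $k$, it holds with $c=\max_{z\in\X}\|z\|$ and any $\beta\in\mathcal{KL}$, $\sigma\in\K$. \qed

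\end{document}
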